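\documentclass[10pt,conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\f}{\mathbf{f}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\eu}{\mathrm{e}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Service Guarantees in Network Slicing Games:\\
A square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slicing schemes such as GREET promise each slice fixed fractions of the base
stations and try to lend out whatever it does not need. We determine how well
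\emph{any} such scheme can work. We consider deterministic one-shot mechanisms
without money in which every slice can secure its guaranteed shares, and these
shares leave a fraction $\lambda>0$ of each base station uncommitted. The worst
pure Nash equilibrium is compared with the best allocation that leaves no slice
worse off than its guarantee, in terms of the share-weighted geometric mean of
utilities. For elastic slices (concave utilities, homogeneous of degree one),
the best achievable worst-case price of anarchy lies between $1/\sqrt\lambda$
and $2.5/\sqrt\lambda$, and tends to exactly $1/\sqrt\lambda$ as slices become
small. That of GREET is at least $1/\lambda$. So is that of every mechanism
whose equilibria are Pareto optimal, or whose guarantees can be exercised in
part. The small-slice optimum is approached by a market in which a slice either
keeps its whole guarantee or sells all of it for $1/(1+\sqrt\lambda)$ of its
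market value. We also treat general concave non-satiated utilities, with minimum
requirements of at most a fraction $\mu$ of the guarantee. For
$\lambda\le\eu^{-2}$, the optimum is then exactly
$\max\{1/\sqrt\lambda,\,1/(1-\mu+\mu\lambda)\}$ in the small-slice limit, and
exactly $1/\lambda$ when slices may be large.
\end{abstract}

\section{Introduction}

An infrastructure provider that hosts several network slices has two goals. Each
tenant must be able to count on the resources written into its Service Level
Agreement (SLA), and resources that a tenant can do without should reach the
tenants that need them. Since only the tenant knows what it can do without, the
second goal depends on incentives. Three kinds of schemes have been studied.

\noindent\underline{\emph{Reservation-based schemes}} (e.g., \cite{leconte}) set
resources aside for each slice. They isolate slices but adapt slowly to load.

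\noindent\underline{\emph{Share-based schemes}} \cite{cab17,cab18} give each
slice a budget to spread over the base stations. Their equilibria are provably
efficient for elastic traffic \cite{cab17,bgm}, but no bid secures a given
fraction of a base station against all competing bids.

\noindent\underline{\emph{Constrained slicing games}} were introduced by Zheng,
de Veciana and Banchs \cite{greet} to combine the two. In their scheme, GREET, a
slice can always buy its guaranteed shares at a capped price, or else spend its
budget elsewhere. They study equilibria and convergence, and their simulations
show near-optimal performance.

This leaves the basic question open. How much efficiency do hard guarantees cost
when slices are strategic, and which mechanism loses the least? We answer it for
worst-case pure equilibria. Our benchmark is the best allocation that itself
leaves every slice as well off as its guarantee does, so the loss we measure is
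due to incentives alone. The answer depends on the \emph{slack} $\lambda$, the
fraction of each base station that is guaranteed to nobody.

\vspace{0.12cm}\emph{Key contributions}:
\begin{itemize}
\item We propose \emph{REservation Buy-back At a Taxed Exchange rate} (REBATE),
a market in which a guarantee is either kept in full or sold in full at a
discount (Section~\ref{sec-model}).
\item We prove worst-case lower bounds for all deterministic one-shot
mechanisms. None beats $1/\sqrt\lambda$, even with elastic, nearly
proportionally fair slices. GREET loses a factor $1/\lambda$, and so does every
mechanism with Pareto optimal equilibria or convex choice sets
(Section~\ref{sec-analysis}).
\item We prove matching upper bounds (Section~\ref{sec-upper}). For elastic
slices, REBATE approaches $1/\sqrt\lambda$ when slices are small, and a second
mechanism achieves $2.5/\sqrt\lambda$ at any size. For general concave
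non-satiated utilities with minimum rates and $\lambda\le\eu^{-2}$, a suitably
tuned REBATE approaches the worst-case optimum, both in the small-slice limit
and without a size restriction.
\end{itemize}

To our knowledge no such bounds were known. Without guarantees, the trading post
loses at most a factor $2$ in the same welfare measure \cite{bgm}, and a
competitive equilibrium at most $\eu^{1/\eu}$ \cite{gtv}. Several of our tools
are classical. The lower bounds use Maskin's monotonicity argument
\cite{maskin}; a bound over all mechanisms for a different objective appears in
\cite{cv}. Letting each player face prices quoted by the others goes back to the
implementation of competitive equilibria \cite{hurwicz,pw}, and our second
mechanism adapts Maskin's canonical one. What is new is the square-root law, its
exact constants, and the discounted all-or-nothing rule behind them.

\section{Resource Allocation Approach}\label{sec-model}

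\subsection{System model}

As in \cite{greet}, $V\ge2$ slices share $B$ base stations of unit capacity.
Slice $v$ receives a bundle $\f^v=(f^v_b)_b\ge0$, and an allocation $\f$ is
\emph{feasible} if $\sum_v\f^v\le\one$. Inequalities and minima of vectors are
taken coordinatewise.

\begin{definition}[\textbf{Agreement}]
An agreement with slack $\lambda\in(0,1)$ gives each slice a vector of
guaranteed shares $\s^v\ge0$ and a weight $w^v>0$, where
\[
\textstyle\sum_v\s^v\le\sigma\one,\qquad \sigma:=1-\lambda,\qquad\sum_vw^v=1 .
\]
Its \emph{size} is the largest of all the numbers $s^v_b$ and $w^v$.
\end{definition}

In \cite{greet}, $w^v$ is proportional to the overall share $\sum_bs^v_b+e^v$,
where $e^v$ is the excess share. Any positive weights arise from suitable
positive excess shares.

\begin{definition}[\textbf{Mechanism}]
A mechanism for an agreement consists of an arbitrary message set for each slice
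and a map from message profiles to feasible allocations. It must \emph{honor the
guarantees}: each slice $v$ has a message that yields $\f^v\ge\s^v$ whatever the
others send.
\end{definition}

GREET is an example. Its messages are bids $(l^v_b)_b$ whose sum is at most the
overall share. The bid $l^v_b=s^v_b$ secures $s^v_b$, and a base station without
guaranteed shares is divided in proportion to the bids. These are the only facts
about GREET that we use.

Some slack is necessary. If $\sum_v\s^v=\one$ and all slices send their securing
messages, no slice can obtain more by deviating. Static reservation is then an
equilibrium of every mechanism, however wasteful it is.

\subsection{REBATE: keep the guarantee or trade it}

The mechanism has a buy-back rate $\kappa\in[0,1]$ and an accuracy
$\epsilon\in(0,1]$. Put $h=\epsilon\lambda/7$ and $p_0=h/B$, and fix a cyclic
order of the slices.

\begin{definition}[\textbf{REBATE}]\label{def-rebate}
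Each slice either \emph{keeps} or \emph{trades}. A keeper receives exactly
$\s^v$. A trader submits a request $\y^v\ge0$ and a price quote
$\q^v\ge p_0\one$. Let $\Y$ be the sum of the keepers' guarantees and the
traders' requests.
\begin{enumerate}
\item Slice $v$ faces the prices $\p^v$ quoted by the nearest preceding trader
other than itself, or $p_0\one$ if there is none. A bundle $\y\ge0$ is
\emph{affordable} for $v$ if
\begin{equation}\label{eq-budget}
\p^v\cdot\y\le w^v+\kappa\,\p^v\cdot\s^v .
\end{equation}
\item A trader receives $\y^v$ if $\y^v$ is affordable and $\Y\le(1-h)\one$.
Otherwise it receives $\min(\y^v,\kappa\s^v)$.
\item A trader also receives the bonus
$\frac{h}{V}(1+\|\q^v-\mathbf t^v\|_1)^{-1}\one$. The target is
$t^v_b=\max\{p_0,\,p^v_b+\Delta_b\}$, with
\[
\Delta_b=(Y_b-1+2h)_+-(1-3h-Y_b)_+ .
\]
\end{enumerate}
\end{definition}

The outcome is always feasible. The bonuses total at most $h\one$, and the rest
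is at most $\Y$ if $\Y\le(1-h)\one$, and at most $\sigma\one$ otherwise. Keeping
secures $\s^v$, and a trader always gets at least $\min(\y^v,\kappa\s^v)$.

The bonus pays traders to raise the prices of overloaded base stations and lower
those of idle ones. The economic content is in \eqref{eq-budget}: to enter the
market, a slice gives up a fraction $1-\kappa$ of the value of its \emph{entire}
guarantee. For example, with $\lambda=0.04$ and elastic slices we will take
$\kappa=5/6$. A slice of weight $0.01$ whose guarantee is worth $0.30$ then
chooses between that guarantee and a budget of $0.26$.

\section{Network Slicing Game Analysis}\label{sec-analysis}

\subsection{Slice and network utilities}

\begin{assumption}[\textbf{Utility classes}]\label{as-util}
Let $\mu\in[0,1]$. In the class $\cC_\mu$, slice $v$ has a minimum requirement
$0\le\underline\f^v\le\mu\s^v$. On $\{\y\ge\underline\f^v\}$ its utility $U^v$
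is nonnegative, continuous, concave, nondecreasing and \emph{non-satiated},
meaning that $U^v(\y+\delta\one)>U^v(\y)$ for $\delta>0$. Elsewhere
$U^v=-\infty$. The \emph{elastic} class $\cH\subset\cC_0$ consists of the
utilities that are also homogeneous of degree one.
\end{assumption}

This covers the $\alpha$-fair slices of \cite{greet}. There, user $u$ has a rate
$r_u$, a minimum rate $\gamma_u$ and a priority $\phi_u$, with $\sum_u\phi_u=1$.
We represent the slice's preferences by
\[
\textstyle\big(\sum_u\phi_u(r_u-\gamma_u)^{1-\alpha}\big)^{1/(1-\alpha)},
\]
maximized over the splits of its bundle among its users, with the usual limits
at $\alpha=1$ and $\alpha=\infty$. This utility is in $\cH$ if all $\gamma_u=0$.
The well-dimensioning assumption of \cite{greet} is the case $\mu=1$, and
$\mu<1$ means that guarantees include a safety margin.

The network utility is $W(\f)=\prod_vU^v(\f^v)^{w^v}$. For proportionally fair
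slices, $\log W$ is the overall utility of \cite{greet} divided by the total
share. In general $W$ is the weighted Nash welfare, whose ratios do not depend
on the units of the $U^v$.

A feasible allocation $\z$ is \emph{acceptable} if $U^v(\z^v)\ge U^v(\s^v)$ for
all $v$. The social optimum $W^*>0$ is the largest value of $W$ over acceptable
allocations.

\subsection{The price of guarantees}

A mechanism and a utility profile define a game. Throughout, \emph{equilibrium}
means pure Nash equilibrium. Every equilibrium outcome is acceptable, because
each slice can secure $\s^v$.

\begin{definition}[\textbf{Price of anarchy}]
For a mechanism $M$ and a class $\cC$, $\PoA(M,\cC)$ is the supremum of
$W^*/W(\f)$ over profiles in $\cC$ and their equilibrium outcomes $\f$. It is
$\infty$ if some profile has no equilibrium. For fixed $B$ and $\lambda$, let
\[
\rho(\cC,\eta)=\sup_{\text{agreements of size}\,\le\eta}\ \inf_M\ \PoA(M,\cC).
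\]
\end{definition}

The mechanism may thus be tailored to the agreement, but not to the utilities.
Taking $\eta=1$ places no restriction on size. Our main result is the following.

\begin{theorem}\label{thm-main}
Fix $B\ge3$, $\lambda\in(0,1)$ and $\mu\in[0,1]$. For elastic slices,
\[
\lim_{\eta\to0}\rho(\cH,\eta)=\frac1{\sqrt\lambda},\qquad
\frac1{\sqrt\lambda}\le\rho(\cH,1)\le\frac{5}{2\sqrt\lambda}.
\]
If $\lambda\le\eu^{-2}$, then also
\[
\lim_{\eta\to0}\rho(\cC_\mu,\eta)
=\max\Big\{\frac1{\sqrt\lambda},\frac1{1-\mu\sigma}\Big\},\quad
\rho(\cC_\mu,1)=\frac1\lambda .
\]
\end{theorem}

We begin with the lower bounds. Call a mechanism \emph{divisible} if, at every
equilibrium outcome $\f$ and for all small $t>0$, each slice can obtain at least
$(1-t)\f^v+t\s^v$ by deviating. In other words, a guarantee can be exercised in
part. This holds whenever the set of bundles a slice can obtain, allowing
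disposal, is convex.

\begin{theorem}\label{thm-lower}
Fix $B\ge3$, $\lambda\in(0,1)$, $\eta>0$ and $c<1$. There is an agreement of
size at most $\eta$ for which every mechanism $M$ satisfies:
\begin{enumerate}
\item $\PoA(M,\cH)\ge c/\sqrt\lambda$;
\item $\PoA(M,\cC_\mu)\ge c/(1-\mu\sigma)$ for every $\mu\in[0,1]$;
\item $\PoA(M,\cH)\ge c/\lambda$ if $M$ is divisible, or if all its equilibria
are Pareto optimal, or if $M$ is GREET with positive excess shares.
\end{enumerate}
There is also an agreement with two slices for which every mechanism $M$
satisfies $\PoA(M,\cC_0)\ge c/\lambda$.
\end{theorem}

The square root comes from a dilemma. Suppose that the holders of a congested
base station would release about $\sqrt\lambda$ of it in return for access to an
idle one. If the mechanism refuses the deal, the other slices get $\lambda$
instead of $\sqrt\lambda$. If it accepts, the outcome remains an equilibrium
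when the holders depend on the idle base station, so that their guarantee alone
is worthless. The others then get $\sqrt\lambda$ instead of almost everything.
Either way a factor $1/\sqrt\lambda$ is lost. A Pareto optimal mechanism has to
accept even the least useful deal, which is why it loses $1/\lambda$.

\section{Optimal Mechanisms}\label{sec-upper}

\subsection{Equilibria and efficiency of REBATE}

\begin{assumption}[\textbf{Operating regime}]\label{as-size}
The utilities are in $\cC_\mu$ with $\mu\le\kappa$. Moreover, either $\kappa=1$
or the agreement has size at most $\epsilon^2\lambda^3/(300B^2)$.
\end{assumption}

Under this assumption, strategic slices behave exactly as price takers.

\begin{lemma}\label{lm-eq}
Under Assumption~\ref{as-size}, REBATE has an equilibrium. At every equilibrium,
with outcome $\f$, all slices face the same prices $\p$, all requests are
affordable, and:
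\begin{enumerate}
\item $\Y\le(1-2h)\one$, and $Y_b\ge1-3h$ whenever $p_b>p_0$;
\item $U^v(\f^v)\ge U^v(\y+\frac hV\one)$ for every $v$ and affordable $\y$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm-rebate}
Let Assumption~\ref{as-size} hold, and put
\[
R=\max\Big\{\frac{1-\kappa\sigma}{\lambda},\ \frac1{1-\kappa\sigma}\Big\}.
\]
Every equilibrium outcome $\f$ of REBATE satisfies
\[
W^*/W(\f)\le\max\{\eu,(1+\epsilon)R\},
\]
and $W^*/W(\f)\le(1+\epsilon)R$ if the utilities are in $\cH$.

If $\kappa=1$, REBATE is divisible and its equilibria are nearly Pareto optimal:
no allocation using at most $1/(1+\epsilon)$ of each base station makes all
slices as well off as $\f$.
\end{theorem}

The two terms of $R$ are the two sides of the dilemma. They are balanced by
\begin{equation}\label{eq-kappa}
\kappa=\max\Big\{\mu,\frac1{1+\sqrt\lambda}\Big\},
\end{equation}
for which $1-\kappa\sigma=\min\{1-\mu\sigma,\sqrt\lambda\}$ and
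$R=1/(1-\kappa\sigma)$. The choice $\kappa=1$ gives $R=1/\lambda$ for slices of
any size.

\subsection{Large elastic slices}

For $\kappa<1$, our analysis of REBATE needs a single slice's decision to have
little effect on the load. For elastic slices the square-root law holds without
this, up to a constant.

\begin{theorem}\label{thm-large}
Every agreement with slack $\lambda$ has a mechanism $M$ with
$\PoA(M,\cH)\le5/(2\sqrt\lambda)$.
\end{theorem}

In this mechanism the slices endorse an allocation together with prices that
certify its quality. It serves as an existence proof and is not meant for
deployment: it needs unanimity, and a slice is protected only by its securing
message. By the last part of Theorem~\ref{thm-lower}, the result does not extend
from $\cH$ to $\cC_0$.

\section{Performance Comparison}

Table~\ref{tab} collects the results. For small elastic slices, keeping the
worst-case loss below a factor $L$ requires a slack of at least $1/L$ under
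GREET. Under REBATE any slack above $1/L^2$ suffices, and no mechanism can
manage with less. For $L=3$, the provider can commit about $89\%$ of each base
station instead of at most $67\%$.

\begin{table}[t]
\centering
\caption{Best worst-case price of anarchy for $B\ge3$. The first two rows for
$\cC_\mu$ and $\cH$ range over all mechanisms; the row for $\cC_\mu$ assumes
$\lambda\le\eu^{-2}$.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & size $\to0$ & any size\\ \hline
$\cH$ & $1/\sqrt\lambda$ & $1/\sqrt\lambda$ to $2.5/\sqrt\lambda$\\
$\cC_\mu$ & $\max\{\frac1{\sqrt\lambda},\frac1{1-\mu\sigma}\}$ & $1/\lambda$\\
$\cH$, divisible & $1/\lambda$ & $1/\lambda$\\
$\cH$, GREET & $\ge1/\lambda$ & $\ge1/\lambda$
\end{tabular}
\end{table}

The table also quantifies the value of over-dimensioning. If minimum rates can
exhaust the guarantees ($\mu=1$), no mechanism beats $1/\lambda$. For small
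slices and $\lambda\le\eu^{-2}$, guarantees that exceed the minimum requirements
by a factor $1+\sqrt\lambda$ already bring the loss down to $1/\sqrt\lambda$.

These are worst-case statements. The hard instances have a hotspot held by slices
of low weight, so they do not conflict with the simulations of \cite{greet}. The
lower bounds concern the worst pure equilibrium of deterministic one-shot
mechanisms. They do not cover lotteries or multi-stage protocols, which can evade
Maskin's argument \cite{as,mr}. We have not optimized the size threshold in
Assumption~\ref{as-size}, and we make no claim about the convergence of any
dynamics.

\section{Conclusions}

Hard guarantees carry an incentive cost that no deterministic one-shot game
avoids in the worst case. For elastic slices it is of order $1/\sqrt\lambda$.
Reaching this order requires giving up two natural design goals, Pareto
optimality and guarantees that can be exercised in part. When slices are small,
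it is enough to buy back whole guarantees at a discount of about $\sqrt\lambda$.
Finding slice dynamics that reach the resulting equilibria remains open.

\section*{Appendix: Proofs of the Theorems}

\subsection*{Proof of Theorem \ref{thm-main}}

The lower bounds follow from Theorem~\ref{thm-lower}, since
$\cH\subset\cC_0\subset\cC_\mu$. For the two limits, apply Lemma~\ref{lm-eq} and
Theorem~\ref{thm-rebate} with \eqref{eq-kappa}, taking $\mu=0$ for $\cH$, and
let $\epsilon\to0$. Note that $R\ge1/\sqrt\lambda\ge\eu$ when
$\lambda\le\eu^{-2}$. For $\rho(\cC_\mu,1)$ use $\kappa=1$, and for
$\rho(\cH,1)$ use Theorem~\ref{thm-large}. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm-lower}}

We may assume that the price of anarchy in question is finite. Then equilibria
exist and give every slice positive utility.

\emph{Replacing utilities.} Let $\f$ be an equilibrium outcome for $U$, and
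suppose that for all $v$ and $\y$,
\begin{equation}\label{eq-mono}
\tilde U^v(\y)>\tilde U^v(\f^v)\ \Longrightarrow\ U^v(\y)>U^v(\f^v).
\end{equation}
A deviation that is profitable under $\tilde U$ would be profitable under $U$.
Hence $\f$ is also an equilibrium outcome for $\tilde U$.

\emph{The agreements.} There are $n$ \emph{holders}, each with weight $\theta/n$
and a guarantee of at most $\one/n$. There are also $n$ \emph{buyers}, each with
weight $(1-\theta)/n$ and no guarantee. Choose $\theta>0$ so small that
$(1-\theta)^{1-\theta}(\theta\lambda/n)^\theta\ge c$.

Consider a profile in which the holders' utilities are in $\cH$. Say that it
\emph{exposes} $L\le1/\lambda$ if it has an equilibrium outcome $\f$ and an
acceptable $\z$ such that the geometric mean of the buyers' utilities at $\z$ is
at least $L$ times that at $\f$. We claim that then $\PoA\ge cL$. Scale $\z$ by
$1-\theta$ and add $\frac\theta n\one$ to each holder's bundle. The result is
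feasible, and it is acceptable by concavity, as $\one/n\ge\s^v$. Each holder has
at least $\frac\theta n\f^v$, and each buyer retains at least a fraction
$1-\theta$ of its utility. So
\[
W^*/W(\f)\ge((1-\theta)L)^{1-\theta}(\theta/n)^\theta\ge cL .
\]

For parts 1--3, take $n\ge1/\eta$. Each holder is guaranteed $s=\sigma/n$ at
base station 1 and nothing elsewhere. Each buyer has utility $y_1$. In $\z$ the
buyers will split their part of base station 1 equally. By the AM--GM
inequality, it then suffices to compare the buyers' totals at base station 1.

\emph{Part 1.} For $K>1$ and small $r>0$, give every holder the utility
\begin{equation}\label{eq-ces}
U(\y)=\big(y_1^r+(K^r-1)y_2^r\big)^{1/r},
\end{equation}
which is $\alpha$-fair with $\alpha=1-r$. Let $\f$ be an equilibrium outcome.
Each holder has utility at least $s$. A holder with $f_2=0$ therefore has
$f_1\ge s$. Since $f_2\le1$, every holder has
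\[
f_1\ge s_r:=(s^r+1-K^r)^{1/r},
\]
and $s_r\to s/K$ as $r\to0$. Let $t$ be the fraction of holders with $f_2>0$.
The buyers' total is at most
\[
1-(1-t)\sigma-tns_r=(1-t)\lambda+t(1-ns_r).
\]

For a holder with $f_2>0$, put $\phi=f_1^r/U(\f)^r\in(0,1)$ and replace its
utility by $\tilde U(\y)=y_1^\phi y_2^{1-\phi}$. The power mean inequality gives
\[
\frac{U(\y)}{U(\f)}
=\Big(\phi\big(\tfrac{y_1}{f_1}\big)^r+(1-\phi)\big(\tfrac{y_2}{f_2}\big)^r\Big)^{1/r}
\ge\frac{\tilde U(\y)}{\tilde U(\f)},
\]
so \eqref{eq-mono} holds. These holders now value their guarantee at $0$, and
$\z$ gives them nothing. Each remaining holder gets $s/K$ at base stations 1 and
2, which has utility $s$. This leaves $(1-t)(1-\sigma/K)+t$ to the buyers.
Whatever $t$ is, the new profile exposes
\[
\min\Big\{\frac{1-\sigma/K}{\lambda},\ \frac1{1-ns_r}\Big\}.
\]
Take $K=1+\sqrt\lambda$, so that $1-\sigma/K=\sqrt\lambda$, and let $r\to0$.

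\emph{Part 2.} The case $\mu=0$ is trivial. Otherwise give each holder the
requirement $y_1\ge\mu s$ and the utility $y_2$. At an equilibrium each holder
has $f_1\ge\mu s$ and $f_2>0$, so the buyers' total is at most $1-\mu\sigma$.
Replace each holder's utility by $\min\{y_1/f_1,y_2/f_2\}$, with no requirement.
Then \eqref{eq-mono} holds and the guarantees have value $0$. Giving all of base
station 1 to the buyers exposes $1/(1-\mu\sigma)$.

\emph{Part 3.} Give each holder the utility $y_1^{1-r}y_2^r$. The guarantees
have value $0$, so $\z$ may give base station 1 to the buyers. It is enough to
show that each holder has $f_1\ge s-o(1)$ as $r\to0$.

If $M$ is divisible, the derivative of $\log U$ at $\f$ in the direction
$\s-\f$ is not positive. That is, $(1-r)(s/f_1-1)-r\le0$, or $f_1\ge(1-r)s$.

Under GREET, let $e^v>0$ be the holder's excess share and $S$ the sum of all
overall shares. Bidding $s$ at base station 1 and $e^v$ at base station 2 yields
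at least $s$ and $e^v/S$, respectively. As $f_2\le1$, we get
$f_1\ge s(e^v/S)^{r/(1-r)}$.

Finally, suppose that all equilibria are Pareto optimal, and return to
\eqref{eq-ces}. We claim that $t=1$. Suppose that holder $i$ has $f_2=0$. If all
holders do, giving base station 2 to $i$ is a Pareto improvement. Otherwise some
holder $j$ has $f_1,f_2>0$. Move $\delta$ of base station 2 from $j$ to $i$, and
$C\delta$ of base station 1 from $i$ to $j$. For large fixed $C$ and small
$\delta$, holder $j$ gains by differentiability, and holder $i$ gains because
$\delta^r/\delta\to\infty$. This proves the claim. With $t=1$, the replacement
in Part 1 raises the buyers' total by a factor of at least $1/(1-ns_r)$. Let
$r\to0$ and then $K\to1$.

\emph{The two-slice bound.} Take $n=1$, and guarantee the holder $\sigma$ at
base stations 1 and 2. For $\delta>0$ and $\ell=(1+2\delta)\lambda$, let
\[
U^{\rm h}(\y)=\min\{y_1+y_3,\,y_2\},\quad
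U^{\rm b}(\y)=\min\{y_1,\ell\}+\delta y_2
\]
be the utilities of the holder and the buyer. At an equilibrium, let $\x$ be the
holder's bundle, $\f$ the buyer's, and $a=U^{\rm b}(\f)$. Since
$U^{\rm h}(\x)\ge\sigma$, we have $f_2\le\lambda$ and $a\le(1+3\delta)\lambda$.

Suppose that $x_3=0$. Then $f_1\le\lambda$, so $a=f_1+\delta f_2<\ell$. Hence
replacing $U^{\rm b}$ by $y_1+\delta y_2$ satisfies \eqref{eq-mono}. Give the
holder $\sigma$ at base stations 2 and 3, and give the buyer all of base station
1. This is acceptable, and the buyer's utility is $1$.

Suppose that $x_3>0$. Replace $U^{\rm h}$ by $\min_{b:x_b>0}y_b/x_b$. This
satisfies \eqref{eq-mono} by homogeneity of $U^{\rm h}$, and it values the
guarantee at $0$. Put $\xi=(a-\ell)_+/\delta$. Then $\xi\le f_2\le\lambda$, and
$\xi\le a$ because $\xi>0$ forces $a>\ell$. Replace $U^{\rm b}$ by
\[
\tilde U(\y)=\min\{y_1+\delta y_2,\ a-\xi+y_2\},
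\]
which is in $\cC_0$. Either $a=f_1+\delta f_2$, or $a=\ell+\delta f_2$ and
$\xi=f_2$. In both cases $\tilde U(\f)=a$. If $\tilde U(\y)>a$, then
$y_1+\delta y_2>a$ and $\ell+\delta y_2>\ell+\delta\xi\ge a$, so \eqref{eq-mono}
holds. Giving everything to the buyer is acceptable and yields
$\tilde U(\one)\ge1$.

Both cases expose $1/((1+3\delta)\lambda)$. Let $\delta\to0$. \hfill$\square$

\subsection*{Proof of Lemma \ref{lm-eq}}

\emph{Two estimates.} Write $\Pi=\p\cdot\one$. If $Y_b\ge1-3h$ whenever
$p_b>p_0$, then
\begin{equation}\label{eq-value}
\p\cdot\Y\ge(1-3h)(\Pi-Bp_0)\ge(1-3h)\Pi-h .
\end{equation}
If also $\p\cdot\Y\le1+\sigma\Pi$, then $h\le\lambda/7$ gives
\begin{equation}\label{eq-price}
\Pi\le\frac{1+h}{\lambda-3h}\le\frac2\lambda .
\end{equation}
When $\kappa<1$, the size is $\eta\le\lambda h^2/(6B^2)$. At prices
$\p\ge p_0\one$ with $\Pi\le2/\lambda$, every coordinate of a guarantee or an
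affordable bundle is then at most
\begin{equation}\label{eq-small}
\frac{\eta(1+\Pi)}{p_0}\le\frac{3\eta B}{\lambda h}\le\frac h{2B}.
\end{equation}

\emph{Properties of equilibria.} All utilities are finite at an equilibrium. A
trader's quote affects its own bundle only through the bonus, and does not
affect its target. By non-satiation, $\q^v=\mathbf t^v$ for every trader.
Likewise, a deviating slice can always collect the full bonus $\frac hV\one$.

Next, a trader's request is affordable whenever
\begin{equation}\label{eq-room}
\Y-\y^v+\min(\y^v,\kappa\s^v)\le(1-2h)\one .
\end{equation}
Otherwise it would gain by requesting $\min(\y^v,\kappa\s^v)+\delta\one$, which
for small $\delta>0$ is affordable and is granted.

Suppose that there are at least two traders. Around their cycle, each quote at
$b$ is obtained from the previous one by $q\mapsto\max\{p_0,q+\Delta_b\}$.
Considering the largest quote shows that $\Delta_b>0$ is impossible, and that
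$\Delta_b<0$ forces all quotes to equal $p_0$. If $\Delta_b=0$, all quotes are
equal. So all slices face the same prices, and property 1 holds. By
\eqref{eq-room}, all requests are affordable.

If $\kappa=1$, all $V\ge2$ slices trade, because requesting $\s^v$ always yields
$\s^v$ plus a bonus. It remains to treat $\kappa<1$ with at most one trader.
Such a trader faces $p_0\one$ and satisfies \eqref{eq-room}, as
$\sigma\le1-7h$. By \eqref{eq-small}, $Y_b\le\sigma+h/2<1-3h$ for all $b$, so it
quotes $p_0\one$. With one trader or none, all slices therefore face $p_0\one$,
and property 1 holds.

Each slice's contribution to $\Y$ costs at most $w^v+\p\cdot\s^v$, so
\eqref{eq-price} applies. If $\kappa<1$, then by \eqref{eq-small} any slice can
switch to any affordable request and leave $\Y\le(1-h)\one$. This gives property
2. If $\kappa=1$, a slice can move its request a small step towards any
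affordable $\y$, and property 2 follows by concavity.

\emph{Existence.} For $\p\in P=[p_0,3/\lambda]^B$, let slice $v$ choose between
keeping, which is worth $U^v(\s^v)$, and an affordable request $\y$, which is
worth $U^v(\y+\frac hV\one)$. Let $F^v(\p)$ be the set of contributions ($\s^v$
or $\y$) of its optimal choices. The affordable requests of finite worth form a
compact convex set. This set varies continuously with $\p$, because it contains
$\kappa\s^v$, which satisfies \eqref{eq-budget} strictly. By Berge's maximum
theorem, $F^v$ is nonempty and bounded and has a closed graph.

Put $\bar Y=1-5h/2$. Kakutani's theorem gives $\p\in P$ and
$\Y\in\sum_v\operatorname{conv}F^v(\p)$ such that $\p$ maximizes
$\p\cdot(\Y-\bar Y\one)$ over $P$. Thus $Y_b\ge\bar Y$ if $p_b>p_0$, and
\eqref{eq-price} holds. No price equals $3/\lambda$, so $\Y\le\bar Y\one$.

If $\kappa=1$, keeping is never optimal and each $F^v(\p)$ is convex. If
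$\kappa<1$, we use the Shapley--Folkman lemma \cite{starr}: a point in a sum of
convex hulls of subsets of $\mathbb R^B$ has a decomposition in which all but at
most $B$ terms lie in the subsets themselves. Replace each exceptional term by
any point of $F^v(\p)$. By \eqref{eq-small}, each $Y_b$ changes by at most
$h/2$. In both cases we obtain optimal choices that satisfy property 1.

Let the slices make these choices, and let all traders quote $\p$. If fewer than
two trade, then $\kappa<1$ and $Y_b<1-3h$ for all $b$, so $\p=p_0\one$. Hence
every slice faces $\p$, all targets equal $\p$, and all requests are granted. A
deviation yields either $\s^v$ or an affordable bundle plus at most the full
bonus. So this is an equilibrium. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm-rebate}}

Take an equilibrium with prices $\p$, and put $I^v=\p\cdot\s^v$. Let $I_K$ and
$I_T$ be the sums of $I^v$ over keepers and traders. Since requests are
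affordable, $\p\cdot\Y\le1+I_K+\kappa I_T$. By \eqref{eq-value} and
\eqref{eq-price},
\begin{equation}\label{eq-free}
\Pi-I_K-\kappa I_T\le1+h+3h\Pi\le1+\epsilon .
\end{equation}
The linear inequality $1-\kappa x\le R(1-x-\kappa y)$ holds at $(0,0)$,
$(\sigma,0)$ and $(0,\sigma)$. It therefore holds on the triangle that they
span, which contains $(I_K/\Pi,I_T/\Pi)$. Thus
\begin{equation}\label{eq-key}
\Pi-\kappa I_K\le(1+\epsilon)R .
\end{equation}

By Lemma~\ref{lm-eq} and non-satiation,
\begin{equation}\label{eq-strict}
U^v(\f^v)>U^v(\y)\quad\text{for every affordable }\y .
\end{equation}
Taking $\y=\kappa\s^v\ge\underline\f^v$ shows that $U^v(\f^v)>0$.

Let $\z$ be acceptable. Define
\[
a^v=\begin{cases}(\p\cdot\z^v-\kappa I^v)/w^v&\text{if $v$ keeps,}\\
\p\cdot\z^v/w^v&\text{if $v$ trades.}\end{cases}
\]
A keeper has $U^v(\z^v)\ge U^v(\f^v)$. By \eqref{eq-strict}, $\z^v$ is not
affordable, so $a^v>1$. Hence all $a^v$ are nonnegative, and by \eqref{eq-key},
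\begin{equation}\label{eq-mean}
\textstyle\sum_vw^va^v\le(1+\epsilon)R .
\end{equation}

If $a^v\le1$, then $\z^v$ is affordable. If $a^v>1$, then
$\z^v/a^v+(1-1/a^v)\kappa\s^v$ is affordable, and its utility is at least
$U^v(\z^v)/a^v$ by concavity. In both cases
\[
U^v(\z^v)/U^v(\f^v)\le\max\{1,a^v\}.
\]
Let $R'=\max\{\eu,(1+\epsilon)R\}$. For all $a\ge0$,
\[
\log\max\{1,a\}\le\log R'-1+a/R'.
\]
For $a\ge1$ this is the tangent bound at $R'$, and for $a<1$ the right side is
nonnegative. Averaging with the weights $w^v$ and using \eqref{eq-mean} gives
$W(\z)/W(\f)\le R'$.

For utilities in $\cH$ the ratio is at most $a^v$ itself. Indeed, keepers have
$a^v>1$, and a trader either has $\z^v=0$ or can afford $\z^v/a^v$. The AM--GM
inequality and \eqref{eq-mean} then give $W(\z)/W(\f)\le(1+\epsilon)R$.

Now let $\kappa=1$, so that all slices trade. For small $t$, the request
$(1-t)\y^v+t\s^v$ is affordable and is granted, so REBATE is divisible. If $\z$
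makes all slices as well off as $\f$, then \eqref{eq-strict} and \eqref{eq-free}
give $\p\cdot\sum_v\z^v>1+I_T\ge\Pi/(1+\epsilon)$. Hence $\z$ uses more than
$1/(1+\epsilon)$ of some base station. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm-large}}

An \emph{offer} consists of a feasible allocation $\f$, prices $\p\ge0$ and
budgets $\beta^v>0$. It is \emph{$L$-certified} if
\begin{equation}\label{eq-cert}
\textstyle\prod_v\max\{1,m^v/\beta^v\}^{w^v}\le L
\end{equation}
for all $m\ge0$ such that $\sum_vm^v\le\p\cdot\one$ and $m^v\ge\beta^v$ whenever
$\f^v=\s^v$. This condition does not involve the utilities. An offer is
\emph{stable} if each slice weakly prefers $\f^v$ to $\s^v$ and to every
$\y\in[0,1]^B$ with $\p\cdot\y<\beta^v$.

\emph{Step 1: a stable $L$-certified offer has $W^*\le L\,W(\f)$.} Let $\z$ be
acceptable, and put $m^v=\p\cdot\z^v$. Scaling $\z^v$ down if necessary shows
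that $U^v(\z^v)\le\max\{1,m^v/\beta^v\}\,U^v(\f^v)$. Suppose that $\f^v=\s^v$
and $m^v<\beta^v$. For small $\delta>0$, the bundle $(1-\delta)\z^v+\delta\one$
costs less than $\beta^v$. It is strictly better than $\s^v$, since
$\one\ge\s^v+\lambda\one$. This contradicts stability, so \eqref{eq-cert}
applies to $m$.

\emph{Step 2: the mechanism.} Let $L=5/(2\sqrt\lambda)$. Each slice either
\emph{endorses} an $L$-certified offer, or \emph{dissents} by naming a bundle
$\y\in[0,1]^B$ and an integer.
\begin{itemize}
\item[(a)] If all slices endorse the same offer, its allocation is used.
\item[(b)] If $v$ dissents and all the others endorse the same offer, then $v$
gets $\y$ if $\p\cdot\y<\beta^v$, and $\s^v$ otherwise. The others get nothing.
\item[(c)] In all other cases, endorsers get nothing and dissenters get their
guarantees. The dissenter with the largest integer, if there is a dissenter,
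also gets $\lambda\one$. Ties are broken by index.
\end{itemize}
Dissenting with $\y=\s^v$ secures the guarantee.

No profile with a dissenter is an equilibrium. Any slice other than the top
dissenter gets at most $\s^v$, and can obtain $\s^v+\lambda\one$ by naming a
larger integer. Nor is it an equilibrium for all slices to endorse offers that
are not all equal. They then get nothing, while dissenting with $\y=\delta\one$,
for small $\delta>0$, yields positive utility. Finally, a unanimous profile is
an equilibrium exactly when its offer is stable. By Step 1, it remains to find a
stable $L$-certified offer for each profile in $\cH$.

\emph{Step 3: two optima.} Let $\x$ maximize $W$ over acceptable allocations,
and let $\z$ maximize $W$ over all feasible ones. Put $r^v=U^v(\z^v)/U^v(\x^v)$.
Let $K$ be the set of slices with $U^v(\x^v)=U^v(\s^v)$, let $N$ be the rest,
and put $\omega=\sum_Kw^v$.

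We use the duality of Eisenberg \cite{eis}. The acceptable allocation
$\s^v+\frac\lambda{2V}\one$ has positive utilities and leaves spare capacity
everywhere. So there are multipliers $\p\ge0$ with
$\p\cdot\sum_v\x^v=\p\cdot\one$ such that $\x^v$ maximizes
$w^v\log U^v(\y)-\p\cdot\y$ subject to $U^v(\y)\ge U^v(\s^v)$. Put
$c^v=\p\cdot\x^v$. Rescaling $\x^v$ shows that $c^v\ge w^v$, with equality on
$N$. Rescaling any $\y$ to the utility of $\x^v$ shows that
\begin{equation}\label{eq-dualp}
\p\cdot\y\ge c^v\,U^v(\y)/U^v(\x^v).
\end{equation}
In the same way, there is $\q\ge0$ with $\q\cdot\one=1$ and
\begin{equation}\label{eq-dualq}
\q\cdot\y\ge w^v\,U^v(\y)/U^v(\z^v).
\end{equation}

On $K$, \eqref{eq-dualp} gives $c^v\le\p\cdot\s^v$. So
$\p\cdot\one\le\sigma\,\p\cdot\one+1$, that is, $\p\cdot\one\le1/\lambda$.
Applying \eqref{eq-dualp} to $\z^v$ now gives $\sum_Kw^vr^v\le1/\lambda$. By
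AM--GM,
\begin{equation}\label{eq-K}
\textstyle\prod_K(r^v)^{w^v}\le(\lambda\omega)^{-\omega}
\le\eu^{1/\eu}\lambda^{-\omega},
\end{equation}
with the convention $0^0=1$.

\emph{Step 4: two offers.} The first offer has allocation $\x$, prices $\q$ and
budgets $\beta^v=w^v/r^v$. By \eqref{eq-dualq}, it is stable and
$\sum_v\beta^v\le\q\cdot\sum_v\x^v\le1$. Moreover,
\[
\max\{1,m^v/\beta^v\}\le r^v(\beta^v+m^v)/w^v .
\]
As $\sum_v(\beta^v+m^v)\le2$, AM--GM shows that this offer is $L_1$-certified
with $L_1=2\prod_v(r^v)^{w^v}$.

The second offer has $\f^v=\s^v$ on $K$ and $\f^v=\s^v+\lambda\z^v$ on $N$. Its
prices are $\p$ and its budgets are $\beta^v=c^vU^v(\f^v)/U^v(\x^v)$. By
\eqref{eq-dualp}, it is stable and $\sum_v\beta^v\le\p\cdot\one=\sum_vc^v$. On
$K$ we have $\beta^v=c^v$, so $\sum_N\beta^v\le1-\omega$. On $N$ we have
$\beta^v\ge\lambda r^vw^v$. Any $m$ allowed in \eqref{eq-cert} has $m^v\ge c^v$
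on $K$ and
\[
\textstyle\sum_K(m^v-c^v)+\sum_Nm^v\le1-\omega .
\]
Furthermore,
\[
\max\Big\{1,\frac{m^v}{\beta^v}\Big\}\le
\begin{cases}\dfrac{w^v+m^v-c^v}{w^v},&v\in K,\\[2mm]
\dfrac1{\lambda r^v}\cdot\dfrac{\beta^v+m^v}{w^v},&v\in N.\end{cases}
\]
The numerators $w^v+m^v-c^v$ and $\beta^v+m^v$ sum to at most
$\omega+2(1-\omega)\le2$. By AM--GM, this offer is $L_2$-certified with
$L_2=2\prod_N(\lambda r^v)^{-w^v}$.

Finally, by \eqref{eq-K},
\[
L_1L_2=4\lambda^{-(1-\omega)}\prod_K(r^v)^{w^v}
\le\frac{4\eu^{1/\eu}}\lambda<L^2 .
\]
So at least one of the two stable offers is $L$-certified. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{greet} J.~Zheng, G.~de~Veciana and A.~Banchs, ``Constrained network
slicing games: Achieving service guarantees and network efficiency,'' in
\emph{Proc. WiOpt}, 2020, arXiv:2001.01402. Journal version: \emph{IEEE/ACM
Trans. Networking}, vol.~31, no.~6, pp.~2698--2713, 2023.

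\bibitem{leconte} M.~Leconte et al., ``A resource allocation framework for
network slicing,'' in \emph{Proc. IEEE INFOCOM}, 2018.

\bibitem{cab17} P.~Caballero, A.~Banchs, G.~de~Veciana and X.~Costa-P\'erez,
``Network slicing games: Enabling customization in multi-tenant networks,'' in
\emph{Proc. IEEE INFOCOM}, 2017.

\bibitem{cab18} P.~Caballero, A.~Banchs, G.~de~Veciana, X.~Costa-P\'erez and
A.~Azcorra, ``Network slicing for guaranteed rate services: Admission control
and resource allocation games,'' \emph{IEEE Trans. Wireless Comm.}, vol.~17,
no.~10, pp.~6419--6432, 2018.

\bibitem{bgm} S.~Br\^anzei, V.~Gkatzelis and R.~Mehta, ``Nash social welfare
approximation for strategic agents,'' in \emph{Proc. ACM EC}, 2017,
arXiv:1607.01569.

\bibitem{gtv} J.~Garg, Y.~Tao and L.~A.~V\'egh, ``Approximating competitive
equilibrium by Nash welfare,'' in \emph{Proc. ACM-SIAM SODA}, 2025,
arXiv:2402.09994.

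\bibitem{maskin} E.~Maskin, ``Nash equilibrium and welfare optimality,''
\emph{Rev. Economic Studies}, vol.~66, no.~1, pp.~23--38, 1999.

\bibitem{cv} I.~Caragiannis and A.~A.~Voudouris, ``The efficiency of resource
allocation mechanisms for budget-constrained users,'' in \emph{Proc. ACM EC},
2018.

\bibitem{hurwicz} L.~Hurwicz, ``Outcome functions yielding Walrasian and Lindahl
allocations at Nash equilibrium points,'' \emph{Rev. Economic Studies}, vol.~46,
no.~2, pp.~217--225, 1979.

\bibitem{pw} A.~Postlewaite and D.~Wettstein, ``Feasible and continuous
implementation,'' \emph{Rev. Economic Studies}, vol.~56, no.~4, pp.~603--611,
1989.

\bibitem{as} D.~Abreu and A.~Sen, ``Virtual implementation in Nash
equilibrium,'' \emph{Econometrica}, vol.~59, no.~4, pp.~997--1021, 1991.

\bibitem{mr} J.~Moore and R.~Repullo, ``Subgame perfect implementation,''
\emph{Econometrica}, vol.~56, no.~5, pp.~1191--1220, 1988.

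\bibitem{starr} R.~M.~Starr, ``Quasi-equilibria in markets with non-convex
preferences,'' \emph{Econometrica}, vol.~37, no.~1, pp.~25--38, 1969.

\bibitem{eis} E.~Eisenberg, ``Aggregation of utility functions,''
\emph{Management Science}, vol.~7, no.~4, pp.~337--350, 1961.
\end{thebibliography}
\end{document}
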